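# Stable Matchings under Pairwise Aligned Sharing Rules: A Group-Theoretic Criterion, Undecidability, and Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study many-to-one matching with complementarities. Every firm has an anchor worker, firm utilities are arbitrary, and each coalition's wage bill is divided by a continuous, strictly increasing sharing rule. Transitive Alignment (TA), a market-wide ranking consistent with all workers' preferences, guarantees a stable matching. We determine when TA follows from the local condition of pairwise alignment (PA).

Every PA rule satisfies TA if and only if the fundamental group of the complex of feasible coalitions has no nontrivial left-orderable quotient. In *pool markets*, where each firm has its own anchor and can hire any one or two of its eligible workers, the same condition characterizes when all PA rules guarantee a stable matching. This property is undecidable, even if every firm has three eligible workers and the rules are bi-Lipschitz. For rules with continuous positive derivatives, including at zero, it is decidable in polynomial time.

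We also study random pool markets with $n$ firms, $n$ non-anchor workers, and expected pool size $d\to\infty$. With high probability, PA fails to guarantee stability if $d=o(n^{1/3})$ and guarantees it if $d\ge Cn^{1/3}\log^{4/3}n$, for an absolute constant $C$.

## 1 Introduction

When workers care about their colleagues, a many-to-one market may have no stable matching. One remedy is a common ranking of coalitions (Farrell and Scotchmer 1988). Iwase, Rastegari, Stein, and Gerding (2026) show that the firms need not share this ranking. It suffices that the workers share it, which they call Transitive Alignment (TA), and that each firm has an anchor worker belonging to all of its feasible coalitions.

TA constrains the entire market. Pairwise alignment (PA) asks only that two workers agree when comparing two coalitions that contain them both. Pycia (2012) proved that this local condition guarantees stability if a sharing rule satisfies it at all levels of output. His theorem requires a rich family of feasible coalitions, as when every firm can hire any set of workers up to a quota. Actual markets are restricted by qualifications, geography, or a road network. In such markets PA can fail to replace TA, as Example 2 of Iwase et al. illustrates.

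This leaves the question of which markets allow local agreement to stand in for a global ranking. Gallo and Inarra (2018) and Alcalde-Unzu et al. (2023) enlarge the class of rules, but their characterizations concern markets in which all coalitions are feasible. Another literature restricts the coalitions so that *all* preferences yield stability (Boros and Gurvich 1996; Pápai 2004; Huang 2022; see Csáji 2026 for complexity). Those restrictions exclude even the complete markets covered by Pycia.

In this paper, we associate a finitely presented group with each market. We show that PA rules violating TA correspond to nontrivial actions of this group on the real line. The correspondence gives an exact answer, shows that no algorithm can evaluate that answer in general, and lets us evaluate it for large random markets.

Several ingredients are borrowed. Maps that translate one agent's payoff into another's come from Pycia's analysis of Nash bargaining. Related consistency conditions appear for bilateral division rules (Dagan and Volij 1997) and common priors (Rodrigues-Neto 2009). Passing from such maps to a representation of a fundamental group is classical. Our undecidability proof follows the pattern of Rabin (1958) and uses the commutator trick of Anderson (1958). Our union bound for random markets is in the spirit of Linial and Meshulam (2006) and Orlef (2017).

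**Contributions.** All results assume the anchor condition and the sharing rules of Definition 2.

- For arbitrary feasible coalitions, we characterize when all PA rules satisfy TA. The criterion also characterizes when blocking dynamics always converge (Theorem 1).
- For smooth rules, we reduce the criterion to a linear system (Theorem 2).
- In pool markets, we show that these criteria are necessary and sufficient for PA to guarantee a stable matching (Theorem 3).
- We prove that this guarantee is undecidable, even for pools of size three and bi-Lipschitz rules (Theorem 4).
- In random pool markets, we locate the pool size at which the guarantee appears at $n^{1/3}$, up to a polylogarithmic factor (Theorem 5).

## 2 Model

### 2.1 Agents, Coalitions, and Stability

We use the model of Iwase et al. A *market* consists of finite sets $\mathcal F$ of firms and $\mathcal W$ of workers, with a family $\mathcal C_f\subseteq 2^{\mathcal W}$ of feasible coalitions for each firm. An *allocation* is a pair $x=(f,C)$ with $C\in\mathcal C_f$. We write $w\in x$ for $w\in C$. Two allocations *overlap* if they share a worker, and two workers are *colleagues* if some allocation contains both.

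**Assumption 1 (Anchor worker).** Each firm $f$ has a worker $a_f$ who belongs to every coalition in $\mathcal C_f$.

A *matching* is a set of pairwise non-overlapping allocations. By Assumption 1, it contains at most one allocation per firm. An allocation $x=(f,C)$ gives utility $U_f(x)>0$ to its firm and $V_w(x)>0$ to each member. Unmatched agents receive zero.

**Definition 1 (Stability).** An allocation *blocks* a matching if its firm and all its workers strictly prefer it to their current outcomes. A matching is *stable* if no allocation blocks it. A *blocking move* adds a blocking allocation and removes the allocations overlapping it.

We say that *firms follow their anchors* if $U_f(x)=V_{a_f}(x)$ for every allocation $x$ of $f$. In that case an allocation blocks exactly when all its workers strictly gain.

### 2.2 Sharing Rules and Alignment

Let $\mathcal H$ be the group of increasing homeomorphisms of $(0,\infty)$.

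**Definition 2 (Sharing rule).** A *sharing rule* $D$ specifies $D_{w,x}\in\mathcal H$ for all $w\in x$, with $\sum_{w\in x}D_{w,x}(y)=y$. A *state* assigns a wage bill $y_x>0$ to each allocation and induces $V_w(x)=D_{w,x}(y_x)$.

A rule is *proportional* if its maps are linear, and *bi-Lipschitz* if they and their inverses are Lipschitz. It is *smooth* if its maps extend to $C^1$ functions on $[0,\infty)$ with everywhere positive derivative. Firm utilities are unrelated to the rule.

**Definition 3 (Alignment).** A rule is *PA* if, in every state,
$$V_v(x)\ge V_v(x')\iff V_w(x)\ge V_w(x')$$
whenever $v$ and $w$ belong to both $x$ and $x'$. It is *TA* if every state admits a weak order on allocations, called a metaranking, that agrees with each worker's preferences.

**Definition 4 (Pool market).** In a *pool market*, the anchors are distinct and each firm has a pool $\mathcal W_f$ of non-anchor workers. Its feasible coalitions have the form $\{a_f\}\cup S$ with $S\subseteq\mathcal W_f$. All sets with $|S|\le2$ are feasible, and larger sets may be restricted arbitrarily. The bipartite *eligibility graph* $B$ joins $a_f$ to each member of $\mathcal W_f$.

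Reading the anchor as the firm's owner, this class includes many-to-one markets with incomplete lists and quotas of at least two.

**Example 1 (PA holds, no stable matching).** Take three firms with pools $\{i,i+1\}$, where $i\in\mathbb Z/3$. Firm $i$ divides every wage bill in proportion to weight $2$ for worker $i$ and weight $1$ for worker $i+1$ and its anchor. Each pair of colleagues is paid in a fixed ratio, so the rule is PA. Give each full team a wage bill of $4$ and every other coalition a bill below $1$, and let firms follow their anchors. Worker $i$ prefers full team $i$ to full team $i-1$. Every matching is therefore blocked.

### 2.3 The Group of a Market

Fix a spanning forest of the graph of colleagues.

**Definition 5 (Market group).** The group $\Gamma$ has a generator $g_{vw}$ for each ordered pair of colleagues. Its relations are $g_{vw}=1$ for each forest edge, and
$$g_{vw}\,g_{uv}=g_{uw}$$
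whenever $u,v,w$, not necessarily distinct, belong to one allocation.

Let $K$ be the simplicial complex of all subsets of feasible coalitions. If $K$ is connected, this is the standard presentation of $\pi_1(K)$. Otherwise $\Gamma$ is the free product of the groups of the components.

A group is *left-orderable* if it has a total order preserved by left multiplication. A countable group is left-orderable exactly when it embeds in the group of increasing homeomorphisms of $\mathbb R$ (Ghys 2001, Theorem 6.8). Hence $\Gamma$ has a nontrivial left-orderable quotient exactly when there is a nontrivial homomorphism $\Gamma\to\mathcal H$.

## 3 From Pairwise to Transitive Alignment

### 3.1 Exchange Systems and Common Scales

An *exchange system* assigns $t_{vw}\in\mathcal H$ to each ordered pair of colleagues, with $t_{vw}\circ t_{uv}=t_{uw}$ inside every allocation.

**Lemma 1.** A rule is PA if and only if $t_{vw}=D_{w,x}\circ D_{v,x}^{-1}$ is independent of the allocation $x\ni v,w$. These maps then form an exchange system, and every exchange system arises from a PA rule.

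*Proof.* Suppose $x\ne x'$ both contain $v$ and $w$. For any $s>0$, some state pays $v$ exactly $s$ in both. PA makes $w$ indifferent too, so the two maps agree at $s$. Conversely, independence gives $V_w(x)=t_{vw}(V_v(x))$ for all such $x$, which implies PA. The composition identity is immediate.

Given an exchange system, define $D_{w,x}$ as the inverse of $\sum_{v\in x}t_{wv}$. Then $D_{w,x}=t_{uw}\circ D_{u,x}$ for every $u\in x$, and summing over $w$ gives the identity map. ∎

A *common scale* for a PA rule is a family $\varphi_w\in\mathcal H$ with $\varphi_w\circ t_{vw}=\varphi_v$ for all colleagues. It exists exactly when the maps $t_{vw}$ compose to the identity along every closed walk.

A *ring* is an induced cycle $x_1,\dots,x_k$, with $k\ge3$, in the overlap graph of allocations. For overlapping $x,x'$, put $h_{xx'}=D_{w,x'}^{-1}\circ D_{w,x}$. By Lemma 1, this map does not depend on the shared worker $w$. A ring is *twisted* if these maps do not compose to the identity around it.

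**Lemma 2.** Suppose a PA rule has a twisted ring of length $k$. Then some state without ties admits no metaranking. If firms follow their anchors in this state, there is an infinite sequence of blocking moves, and the number of stable matchings is zero for odd $k$ and two for even $k$.

*Proof.* Reversing the ring if necessary, its composite map sends some $y_1$ below $y_1$. Give $x_1$ the wage bill $y_1$. For $i<k$, give $x_{i+1}$ the bill $y_{i+1}=(1+\delta)h_{x_ix_{i+1}}(y_i)$. For small $\delta>0$, every worker shared by $x_i$ and $x_{i+1}$ strictly prefers $x_{i+1}$, for all $i$ modulo $k$. Assign the remaining bills one at a time, making each new payoff smaller than all earlier payoffs.

The cycle rules out a metaranking. Moreover, $x_{i+1}$ blocks the matching $\{x_i\}$, which gives the infinite sequence.

A stable matching that omits $x_i$ must contain $x_{i+1}$. It therefore contains exactly one of each two consecutive ring members. This is impossible for odd $k$ and can be done in two ways for even $k$. Each way has exactly one stable completion, obtained by adding the other allocations greedily in the order in which their bills were assigned. ∎

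Consider three properties of a rule:

- **(A)** It is TA.
- **(B)** In every state and for all firm utilities, every sequence of blocking moves is finite.
- **(C)** In every state without ties, there is exactly one stable matching when firms follow their anchors.

**Lemma 3.** A PA rule with a common scale satisfies (A), (B), and (C). A PA rule without one satisfies none of them.

*Proof.* Given a common scale, $\chi(x)=\varphi_w(V_w(x))$ is independent of $w\in x$ and defines a metaranking. This proves (A).

A blocking move removes only allocations of smaller $\chi$. The decreasing list of $\chi$-values in the matching, padded with zeros, therefore increases lexicographically. This is the potential argument of Iwase et al., and it proves (B).

Without ties, a $\chi$-maximal allocation is the favorite of all its members, so it belongs to every stable matching. Deleting it and the allocations overlapping it proves (C) by induction.

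Now suppose the maps $h_{xx'}$ compose to the identity along every closed walk of the overlap graph. Then we can choose $\psi_x\in\mathcal H$ with $\psi_{x'}\circ h_{xx'}=\psi_x$. The maps $\varphi_w=\psi_x\circ D_{w,x}^{-1}$ are independent of $x$ and form a common scale.

Thus a rule without a common scale has a closed walk with nonidentity composite. A shortest such walk is a ring, since a repeated vertex or a chord would split it into two shorter closed walks. Lemma 2 applies. ∎

### 3.2 The Criterion

**Theorem 1 (Characterization).** Under Assumption 1, the following are equivalent.

1. Every PA rule satisfies (A).
2. Every PA rule satisfies (B).
3. Every PA rule satisfies (C).
4. The group $\Gamma$ has no nontrivial left-orderable quotient.

If they fail, then for every $\varepsilon>0$ some bi-Lipschitz PA rule violates (A), (B), and (C) while keeping every payoff within a factor $1+\varepsilon$ of the equal split.

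*Proof.* By Lemma 3, each of statements 1–3 says that every PA rule has a common scale.

Given a PA rule, put $\varphi=\mathrm{id}$ at one root of each tree of the forest. Extend this so that $\varphi_w\circ t_{vw}=\varphi_v$ on forest edges. Then
$$\rho(g_{vw})=\varphi_w\circ t_{vw}\circ\varphi_v^{-1}\tag{1}$$
defines a homomorphism $\Gamma\to\mathcal H$. Under statement 4 it is trivial, so $\varphi$ is a common scale.

Conversely, a nontrivial homomorphism $\rho$ gives the exchange system $t_{vw}=\rho(g_{vw})$, and hence a PA rule. A common scale would be constant on each tree and would force every $t_{vw}$ to be the identity. So this rule has none.

For the last assertion, restrict a nontrivial action of $\Gamma$ to a component of the complement of its common fixed points. We use the following theorem of Deroin, Kleptsyn, Navas, and Parwani (2013). A finitely generated group of increasing homeomorphisms of $\mathbb R$ with no common fixed point is conjugate to one in which every element $g$ is Lipschitz and has $\sup_s|g(s)-s|<\infty$.

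After a further conjugation by a dilation, every generator moves points by at most $\log(1+\varepsilon)$. Conjugating by the exponential gives bi-Lipschitz maps $t_{vw}$ with
$$(1+\varepsilon)^{-1}\le t_{vw}(s)/s\le1+\varepsilon.$$
The rule built in Lemma 1 then has the required properties. ∎

**Theorem 2 (Smooth rules).** Under Assumption 1, restrict statements 1–3 to smooth rules, or to proportional rules. Each is then equivalent to $\operatorname{Hom}(\Gamma,\mathbb R)=0$. Given the list of feasible coalitions, this can be tested in polynomial time.

*Proof.* A nonzero homomorphism $\alpha:\Gamma\to\mathbb R$ gives the exchange system $t_{vw}(s)=e^{\alpha(g_{vw})}s$. Its rule is proportional and has no common scale.

Conversely, suppose a smooth PA rule has no common scale. The image of (1) is then a nontrivial finitely generated group of $C^1$ diffeomorphisms of $[0,\infty)$. By the stability theorem of Thurston (1974), every such group has a nonzero homomorphism to $\mathbb R$.

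Finally, $\operatorname{Hom}(\Gamma,\mathbb R)$ is the solution space of the $O(|\mathcal W|^3)$ linear equations obtained from Definition 5. ∎

### 3.3 Existence of Stable Matchings

We say that *PA guarantees stability* if a stable matching exists for every PA rule, every state, and all firm utilities.

**Theorem 3 (Existence).** In a pool market, PA guarantees stability if and only if $\Gamma$ has no nontrivial left-orderable quotient. The same criterion holds for bi-Lipschitz rules. For smooth or proportional rules, the criterion is $\operatorname{Hom}(\Gamma,\mathbb R)=0$.

*Proof.* Property (B) implies existence. By Theorems 1 and 2, it suffices to show that a PA rule without a common scale has a twisted ring of odd length.

Any two pool workers of $f$ satisfy $t_{vw}=t_{a_fw}\circ t_{va_f}$. Hence some cycle of $B$ has nonidentity composite. Its edges are feasible two-person coalitions, and there is an even number of them.

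Replace two consecutive edges $va_f$ and $a_fw$ by the feasible coalition $\{v,a_f,w\}$. The result is an odd ring. Its composite is conjugate to that of the cycle, so Lemma 2 applies. ∎

We record a consequence of the identity $t_{vw}=t_{a_fw}\circ t_{va_f}$.

**Remark 1.** In a pool market, an exchange system is the same as a choice of maps on the edges of $B$, with $t_{wv}=t_{vw}^{-1}$, that compose to the identity around every 4-cycle. Indeed, the 4-cycle condition says that $t_{vw}$ does not depend on the anchor used to define it.

**Lemma 4.** From any finite group presentation one can compute a pool market with that market group in which every firm has three eligible workers and hires at most two.

*Proof.* Triangulate the presentation complex. Attach a triangle with new vertices to any edge or vertex that lies in no triangle. This preserves the fundamental group. Create one firm for each triangle, with the triangle's vertices as its pool. Then $K$ is obtained by subdividing each triangle at its anchor, so it has the same fundamental group. ∎

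**Example 2 (Complete and incomplete markets).** If $B$ is complete bipartite, then $\Gamma$ is trivial, and we recover the sufficiency of PA in Pycia's setting. Triviality is not necessary. Every finite $\Gamma$ meets the criterion, because $\mathcal H$ has no nonidentity element of finite order.

**Example 3 (Smoothness matters).** The group $\langle a,b,c\mid a^2=b^3=c^7=abc\rangle$ is nontrivial and left-orderable, and its abelianization is trivial (Thurston 1974; Bergman 1991). In the market given by Lemma 4, every smooth PA rule guarantees stability. Some bi-Lipschitz PA rules arbitrarily close to the equal split do not.

## 4 Undecidability

Whether a market has a stable matching for all ordinal preferences can be decided by enumeration. The corresponding question for PA rules cannot be decided by any algorithm.

**Lemma 5.** No algorithm decides whether a finitely presented group has a nontrivial left-orderable quotient.

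*Proof sketch.* Start with a word $\omega$ in a left-orderable group with unsolvable word problem. We add generators and relations so that, if $\omega=1$, the new group is generated by elements of order at most two. If $\omega\ne1$, we realize the relations by explicit homeomorphisms of the line. The complete proof is in Appendix A. ∎

**Theorem 4 (Undecidability).** No algorithm decides, given a pool market, whether PA guarantees stability. This holds even if every firm has three eligible workers and hires at most two, and even if only bi-Lipschitz rules are considered. Statements 1–3 of Theorem 1 are likewise undecidable.

*Proof.* Combine Lemmas 4 and 5 with Theorems 1 and 3. ∎

Consequently, every algorithmically testable condition on feasible coalitions under which PA guarantees stability misses infinitely many markets that have the guarantee.

## 5 Large Random Markets

Take $n$ firms and $n$ non-anchor workers. Place each worker in each pool independently with probability $d/n$. Feasibility of teams with more than two pool workers may be chosen arbitrarily.

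**Theorem 5 (Random markets).** There is a constant $C$ such that each of the following holds with probability tending to one.

1. If $d\to\infty$ and $d=o(n^{1/3})$, some proportional PA rule has no stable matching for some state and firm utilities.
2. If $d\ge Cn^{1/3}\log^{4/3}n$, every PA rule satisfies (A), (B), and (C). In particular, PA guarantees stability.

Thus each firm needs access to only a vanishing fraction of the workers.

The difficulty in part 2 is that the rule may be chosen after the market is drawn, from an infinite-dimensional family. The next lemma reduces the problem to finitely many sign patterns.

Pass to logarithms of payoffs, so that the maps $t_{uv}$ act on $\mathbb R$. Given levels $\ell_v\in\mathbb R$, call an ordered edge $(u,v)$ *rising* if $t_{uv}(\ell_u)<\ell_v$, and *weakly rising* if $t_{uv}(\ell_u)\le\ell_v$. Call a set $X$ of ordered edges *balanced* if there are numbers $\theta_{uv}=-\theta_{vu}\in[-1,1]$ on the edges such that
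$$\theta=1\text{ on }X,\qquad \sum_v\theta_{uv}=0\text{ for every }u.\tag{2}$$

**Lemma 6.** Let $B_0$ be a connected subgraph of $B$, let $v_0$ be a vertex of $B_0$, and let $s\in\mathbb R$. For every PA rule, there are levels with $\ell_{v_0}=s$ whose set of rising edges in $B_0$ is balanced in $B_0$.

The proof is in Appendix B.

*Proof sketch of Theorem 5.* Part 1 is a dimension count. For part 2, we first expose a sparse subgraph $B_0$. Condition (2) defines a rapidly mixing walk along weakly rising edges, so every rising edge lies on many short weakly rising closed walks.

We then expose further edges, which cut one of these walks into a ladder of 4-cycles. This contradicts Remark 1. For a pattern with $m$ rising edges, the failure probability is $O(n^{-3m})$, which allows a union bound over all patterns. The complete proof is in Appendix C. ∎

## Conclusion

Under the anchor condition, the actions of the market group on the line determine whether pairwise aligned sharing rules are transitively aligned. In pool markets they also determine whether these rules guarantee a stable matching. The guarantee is undecidable for bi-Lipschitz rules and testable in polynomial time for smooth rules. In random pool markets it appears near pool size $n^{1/3}$.

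Two questions remain. Outside pool markets, our criterion is exact for properties (A)–(C) but only sufficient for existence, and an exact existence criterion would be of interest. The polylogarithmic gap in Theorem 5 is also open.

## Appendix A: Proof of Lemma 5

Bludov and Glass (2012) constructed a finitely presented orderable group $G=\langle e_1,\dots,e_k\mid R\rangle$ with unsolvable word problem. Write $[a,b]=aba^{-1}b^{-1}$.

Given a word $\omega$ in the $e_i$, define a group $G_\omega$ as follows. Its generators are $r$, the members of $E=\{e_1,\dots,e_k,\alpha,\beta\}$, and four elements $s_{g,1},\dots,s_{g,4}$ for each $g\in E$. Its relations are $R$ and
$$\big(r\,[[\alpha,\omega],\beta]\big)^{19}=r^{20},\tag{3}$$
$$s_{g,i}^2=r^{20},\qquad g=s_{g,1}s_{g,2}^{-1}s_{g,3}s_{g,4}^{-1}\qquad(g\in E).\tag{4}$$
We show that $G_\omega$ acts nontrivially on $\mathbb R$ by increasing homeomorphisms if and only if $\omega\ne1$ in $G$. This proves the lemma.

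**(i) The case $\omega=1$.** Relation (3) gives $r=1$. Every $s_{g,i}$ then has order at most two and must act trivially. By (4), so does every $g\in E$.

**(ii) Two commutator facts.** From now on, all homeomorphisms commute with translation by $20$. For an open interval $I$ of length at most $20$, let $H_I$ consist of those that fix every point outside $I+20\mathbb Z$.

*Fact 1. If $g\in H_{I'}$ and $\overline{I'}\subset I$, then $g=[a,b]$ for some $a,b\in H_I$.*

Choose $b\in H_I$ so that the intervals $b^j(I')$, $j\ge0$, are disjoint. Let $a$ be the product of the maps $b^jgb^{-j}$, $j\ge0$. Their supports are disjoint, so $a$ is an increasing bijection and lies in $H_I$. Since $bab^{-1}=g^{-1}a$, we have $[a,b]=g$.

*Fact 2. If $a,b\in H_I$ and $\sigma$ maps $I+20\mathbb Z$ to a disjoint set, then*
$$[a,b]=[[a,\sigma],b]=(a\sigma a^{-1})\,\sigma^{-1}\,(b\sigma b^{-1})\,\big((ba)\sigma(ba)^{-1}\big)^{-1}.$$

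Indeed, $[a,\sigma]$ is $a$ times $\sigma a^{-1}\sigma^{-1}$, and the second factor commutes with $a$ and $b$. The last equality is an expansion.

**(iii) The case $\omega\ne1$.** Embed $G$ in $H_{(-2,6)}$. The element $\omega$ moves some small interval off itself. After conjugating the embedding, we may take this interval to be $I=(-1,4)$. Let $r$ be translation by $1$.

Let $\kappa\in H_{(0,3)}$ be linear on $[0,1]$ and on $[1,3]$, with $\kappa(1)=2$. Put $q=r\kappa$. Then $q^2(s)=s+3$ on $[0,1]$ and $q(s)=s+1$ on $[3,20]$. Hence $q^{19}=r^{20}$ on $[0,1]$.

Both $q^{19}$ and $r^{20}$ commute with $q$, and the intervals $q^j[0,1]$, $j\in\mathbb Z$, cover $\mathbb R$. So the equality holds everywhere.

By Fact 1, $\kappa=[\alpha,\beta]$ for some $\alpha,\beta\in H_I$. Fact 2 with $\sigma=\omega$ now gives (3).

Every $g\in E$ lies in $H_{(-2,6)}$, so by Fact 1 it is a commutator in $H_{(-3,7)}$. Apply Fact 2 with $\sigma=r^{10}$. This writes $g$ in the form (4) with four conjugates of $r^{10}$. Each of them squares to $r^{20}$, because the conjugating maps commute with $r^{20}$.

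All relations hold and $r$ acts nontrivially, as required. ∎

## Appendix B: Proof of Lemma 6

Let $N$ be the number of vertices of $B_0$. Choose $s=L_0<L_1<\dots<L_N<L^+$ so that $t_{uv}(L_j)<L_{j+1}$ for every ordered edge and every $j<N$. Choose a decreasing sequence and a bound $L^-<s$ symmetrically.

Fix one orientation of each edge, and write $\operatorname{div}(u)=\sum_v\theta_{uv}$. Consider the box of pairs $(\ell,\theta)$ with $\ell_{v_0}=s$, $\ell_u\in[L^-,L^+]$, and $\theta_{uv}=-\theta_{vu}\in[-1,1]$. Define a map of this box by
$$\theta_{uv}\mapsto\theta_{uv}+\ell_v-t_{uv}(\ell_u),\qquad \ell_u\mapsto\ell_u+\operatorname{div}(u)\quad(u\ne v_0),$$
using the chosen orientations and truncating each coordinate to its range. By Brouwer's theorem it has a fixed point.

At the fixed point, $\theta=1$ on every rising edge. For $u\ne v_0$, we have $\operatorname{div}(u)\ge0$ if $\ell_u>L^-$, and $\operatorname{div}(u)\le0$ if $\ell_u<L^+$.

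Suppose some level equals $L^+$. One of the $N$ intervals $(L_j,L_{j+1}]$ contains no level. The set $Z=\{v:\ell_v>L_{j+1}\}$ is nonempty and omits $v_0$, and every edge entering it is rising. Connectivity gives $\sum_{v\in Z}\operatorname{div}(v)<0$, which is a contradiction.

Symmetrically, no level equals $L^-$. The divergence therefore vanishes away from $v_0$. It vanishes at $v_0$ as well, since the divergences sum to zero. ∎

## Appendix C: Proof of Theorem 5

### Part 1

With high probability, $B$ has $(1+o(1))nd$ edges. Its expected number of 4-cycles is at most $d^4=o(nd)$. Hence, with high probability, the antisymmetric edge functions that sum to zero around every 4-cycle form a space of dimension greater than $2n$.

One such function $\alpha$ is therefore not the gradient of a vertex function. By Remark 1, $t_{uv}(s)=e^{\alpha_{uv}}s$ defines a proportional PA rule without a common scale. The proof of Theorem 3 gives the required state.

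### Part 2

**(i) Random layers.** Put
$$\Delta=(20n\log n)^{1/3},\qquad p_0=\Delta/n,\qquad p_1=\dots=p_r=C_1p_0\log n.$$
The absolute constant $r$ is fixed in step (ii), and $C_1$ in step (iv). Let $B_0,\dots,B_r$ be independent random bipartite graphs with these edge probabilities. For large $C$, we can couple them so that their union lies in $B$.

With high probability the following hold.

- **(R1)** Every degree in $B_0$ is $(1+o(1))\Delta$.
- **(R2)** Any two vertices on opposite sides are joined in $B_0$ by between $\Delta^2p_0/2$ and $2\Delta^2p_0$ paths of length three.
- **(R3)** For any two such vertices and any $j\ge1$, at most $2\Delta^2p_j$ edges of $B_j$ join their $B_0$-neighborhoods.

These follow from Chernoff and union bounds. For (R2), condition on the edges at the two vertices. The number of paths is then binomial with mean $(20+o(1))\log n$.

Fix $B_0$ satisfying (R1) and (R2). In particular, it is connected. For each nonempty balanced set $X$ in $B_0$, fix one $\theta$ satisfying (2). Steps (ii)–(iv) depend on $X$ but not on any sharing rule.

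**(ii) Short return walks.** Let $S$ be the simple random walk on $B_0$, with stationary distribution $\pi(v)=(1+o(1))/(2n)$. Define a walk on the edges of $B_0$ by
$$P(u,v)=\frac{1+\theta_{uv}}{\deg u}.$$
By (2), $P$ is stochastic and preserves $\pi$. In $L^2(\pi)$ we have $(P+P^*)/2=S$, and $P,P^*\le2S$ entrywise.

Let $J(u,v)=2\pi(v)$ for $u,v$ on opposite sides, and $J(u,v)=0$ otherwise. By (R2), $S^3\ge J/3$ entrywise. Thus $S^3=J/3+2R/3$ for a self-adjoint stochastic kernel $R$.

For mean-zero $f$ we have $\langle f,Jf\rangle\le0$, so $\langle f,S^3f\rangle\le\frac23\|f\|^2$. It follows that $\langle f,Sf\rangle\le0.9\|f\|^2$. Hence $M=(I+P)/2$ satisfies
$$\|Mf\|^2\le\tfrac12\|f\|^2+\tfrac12\langle f,Sf\rangle\le0.95\|f\|^2.\tag{5}$$

By (R2), $S^3(u,v)=O(1/n)$, apart from an additional $O(\Delta^{-2})$ from backtracking when $u$ and $v$ are adjacent. Since $\Delta^3\ge n$, the functions
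$$h_i=\frac{P^i(b,\cdot)}{\pi(\cdot)},\qquad g_i=\frac{P^i(\cdot,a)}{\pi(a)}$$
have mean one and norm $O(1)$ for $i=3$, for all vertices $a,b$. The same holds for all $i\ge3$, because $P$ and $P^*$ are contractions.

By (5), $\langle h_4,M^kg_4\rangle\ge1/2$ for an absolute constant $k$. As $M^k$ is an average of $P^0,\dots,P^k$, some $j\le k$ satisfies $P^{j+8}(b,a)\ge\pi(a)/2$. If $(a,b)\in X$, this length is odd. Setting $r=k+3$, we obtain
$$P^{2i+3}(b,a)\ge\pi(a)/2\quad\text{for some }3\le i\le r.\tag{6}$$

**(iii) Values of pairs.** Let $Q$ be the part of $P^3$ contributed by paths with four distinct vertices. By (R2), $Q\le17/n$ entrywise.

The kernel $P^3-Q$ is at most eight times the backtracking part of $S^3$. That part is self-adjoint with row sums $O(1/\Delta)$, so $P^3-Q$ has operator norm $O(1/\Delta)$.

For an ordered pair on opposite sides, define
$$\operatorname{val}_j(z,u)=n\,(P^jQP^j)(u,z).$$
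The column sums of $P^j$ are $1+o(1)$, since $\pi$ is nearly uniform. Hence every value is at most $20$. For $(a,b)\in X$ and $i$ as in (6),
$$\operatorname{val}_i(a,b)=n\pi(a)\langle h_i,Qg_i\rangle\ge n\pi(a)\big(\tfrac12-O(1/\Delta)\big)\ge\tfrac15.$$

The values satisfy
$$\operatorname{val}_j(z,u)=\sum_{z',u'}P(z',z)\,P(u,u')\operatorname{val}_{j-1}(z',u').$$
The coefficients sum to $1+o(1)$, and each is at most $5/\Delta^2$. Call $(z',u')$ a *successor* of $(z,u)$ if its coefficient is positive, $z'\ne u$, and $u'\ne z$. The last two conditions exclude only $O(\Delta)$ pairs. Therefore, for fixed $c>0$ and large $n$:

> (★) If $\operatorname{val}_j(z,u)\ge c$, then at least $c\Delta^2/300$ successors have $\operatorname{val}_{j-1}\ge c/2$.

**(iv) Building a ladder.** Let $m=|X|$. Choose $i$ and a set $Y_0\subseteq X$ of at least $m/r$ pairs with $\operatorname{val}_i\ge1/5$.

For $1\le j\le i$, call a pair a *candidate* if it is a successor of a member of $Y_{j-1}$ and has $\operatorname{val}_{i-j}\ge2^{-j}/5$. Let $Y_j$ be the set of candidates that are edges of $B_j$.

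Condition on the earlier layers, and assume that they satisfy (R3). Each pair is a successor of at most $2\Delta^2p_{j-1}$ members of $Y_{j-1}$. This follows from (R2) for $j=1$ and from (R3) for $j>1$.

By (★), the candidates therefore include at least $2\gamma|Y_{j-1}|/p_{j-1}$ distinct unordered pairs, where $\gamma\in(0,1)$ depends only on $r$. Since $B_j$ is independent of the earlier layers, Chernoff's bound gives
$$|Y_j|\ge\lambda_j:=\gamma\,|Y_{j-1}|\,p_j/p_{j-1}$$
except with probability at most $e^{-\lambda_j/4}$.

As long as the earlier steps succeed, $\lambda_j\ge\gamma^rC_1(m/r)\log n$. Choose $C_1\ge12r\gamma^{-r}$. Then the probability that (R3) holds and $Y_i$ is empty is at most $rn^{-3m}$.

There are at most $(2n^2)^m$ sets $X$ of size $m$, and
$$\sum_{m\ge1}r(2/n)^m\to0.$$
So, with high probability, $Y_i$ is nonempty for every nonempty balanced $X$ simultaneously. Assume this event.

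**(v) Every PA rule has a common scale.** Fix a PA rule, a vertex $v_0$, and $s\in\mathbb R$. Take levels from Lemma 6, and suppose that their set $X$ of rising edges in $B_0$ is nonempty. If $P(u,v)>0$, then $(v,u)\notin X$, so $(u,v)$ is weakly rising.

We claim that every member of every $Y_j$ is a rising edge of $B$. This holds for $Y_0$. Suppose $(z',u')\in Y_j$ is a successor of a rising edge $(z,u)$. The path $z',z,u,u'$ is then weakly rising with a rising middle edge. By Remark 1 its composite equals $t_{z'u'}$, so $(z',u')$ is rising.

Now take $(z,u)\in Y_i$. Since $\operatorname{val}_0(z,u)>0$, there is a weakly rising path of length three from $u$ to $z$. Together with $(z,u)$, it forms a 4-cycle whose composite sends $\ell_z$ strictly below itself. This contradicts Remark 1.

Hence $X$ is empty, and the composite along every closed walk of $B_0$ at $v_0$ fixes $s$. Since $s$ was arbitrary, these composites are the identity. By (R2) and Remark 1, the map on every edge of $B$ equals the composite along a path of $B_0$. The rule therefore has a common scale, and Lemma 3 completes the proof. ∎
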